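\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{cite}

\title{\LARGE \bf
A pathwise proof of the observation horizon bound\\ for delayed reward attainment
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
An agent choosing between a known and an uncertain reward may benefit from waiting for more observations, even when it must also travel to collect its choice. Wang, Vladimirsky, and Bizyaeva gave an explicit number of observations after which this benefit disappears. Their theorem assumes equally spaced Gaussian observations of constant variance, belief-independent dynamics, and a uniform bound on the travel cost that is smaller than the cost of waiting for one observation. We prove the same theorem, with the same cutoff, by taking the expectation of one inequality that holds along every trajectory. The proof needs no dynamic programming, no backward induction, and no maximization of the value of information over beliefs. Under the same cost condition, it also gives a truncation criterion for belief-dependent dynamics, state-dependent Gaussian noise with variance bounded away from zero, and finite or infinite schedules with a minimum spacing.
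\end{abstract}

\section{Introduction}

A decision maker who learns from noisy measurements pays for each of them with time. Successive measurements move the estimate less and less, while the price of waiting stays the same. One therefore expects a point beyond which further measurements can be ignored, and knowing that point in advance shortens the horizon over which a policy must be computed.

When the chosen reward is collected instantly, such results are classical. Ray \cite{Ray65}, building on conditions of Wald and of Blackwell and Girshick, bounded the sample size of Bayes sequential procedures. Chick and Frazier \cite{Chick12} studied the comparison of a Gaussian alternative with a known standard, where the optimal stopping time is bounded if the sampling variance is known; see also \cite{Chick26}.

Wang, Vladimirsky, and Bizyaeva \cite{WVB26} considered rewards that must be reached by steering a dynamical system, and obtained an explicit cutoff in their Theorem~1. Their proof, the only one we know of, first maximizes the value of one more observation over all beliefs. It then introduces the optimal value among policies that use the next observation, and bounds it by backward induction, using the dynamic programming principle and two-sided estimates of the value without observations.

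In contrast, we fix an arbitrary policy and bound its return directly. We credit it with every upward revision of the estimate, forgive every downward revision, and charge a fixed fee for each observation. Past the cutoff, the expected credit is at most the fee, and the theorem follows. The model, the cutoff, and the comparison with immediate commitment are due to \cite{WVB26}. The way we average a sum of random length is the usual proof of Wald's identity \cite{Wald44,Wolfowitz47}, which also underlies the monotone case of optimal stopping \cite{Chow61}. Bounding a value path by path is a familiar idea as well, e.g., \cite{Rogers02}. Our contribution is inequality \eqref{eq:path}, which reduces the control problem to such a sum.

The model is recalled in \S\ref{s:problem}, and the theorem is proved in \S\ref{s:horizon}; no result from the cited papers is assumed. In \S\ref{s:extensions} we apply the same inequality to more general dynamics and observation models. We summarize in \S\ref{s:conclusions}.

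\section{Problem Formulation}
\label{s:problem}

\subsection{Dynamics and Observations}

We work in the setting of \cite[\S III]{WVB26}. The state stays in $\mathcal Z=[z_{\min},z_{\max}]$ and obeys
\begin{equation}
    \dot z=f(z,u),\qquad u\in\mathcal U,
    \label{eq:dynamics}
\end{equation}
with $f$ continuous and locally Lipschitz in $z$. At either endpoint the controller has the option of terminating. It then collects a known reward $K_2$ at $z_{\min}$, or an unknown reward $K_1^\star$ at $z_{\max}$.

Until it terminates, the controller sees
\[
    o_i=K_1^\star+\omega_i
    \quad\text{at}\quad t_i=(i-1)\tau,\qquad i=1,\ldots,n,
\]
where $\tau>0$ and the $\omega_i$ are $\mathcal N(0,\sigma^2)$, $\sigma>0$, independent of each other and of $K_1^\star$. Let $\mathcal F_i$ be the information in the first $i$ observations. The belief starts at $\mathcal N(o_1,\sigma^2)$ and is updated by Bayes' rule. Thus, given $\mathcal F_i$, we have $K_1^\star\sim\mathcal N(\mu_i,P_i)$, where $\mu_i$ is the sample mean and $P_i=\sigma^2/i$.

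Given $\mathcal F_i$, the difference $o_{i+1}-\mu_i$ is centered Gaussian with variance $\sigma^2/i+\sigma^2$. The revision of the estimate therefore has the conditional law
\begin{equation}
    X_i:=\mu_{i+1}-\mu_i=\frac{o_{i+1}-\mu_i}{i+1}
    \sim\mathcal N\!\left(0,\frac{\sigma^2}{i(i+1)}\right).
    \label{eq:revision}
\end{equation}

\subsection{Policies and Values}

A policy chooses the control and the termination time $T_s$ using only the observations already received. Started at $t_j^+$, just after the $j$th observation, it earns
\begin{equation}
    J=R-C,\qquad C=\int_{t_j}^{T_s}\big(d+cu^2(s)\big)\,ds,
    \label{eq:return}
\end{equation}
where $R$ is the collected reward and $c,d>0$. A trajectory that never terminates has $J=-\infty$. The supremum of $\mathbb E J$ over policies started from state $z$ and belief $(\mu_j,P_j)$ is denoted by $V^{(n)}(z,\mu_j,P_j,t_j^+)$, with the superscript recording the length of the schedule.

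Let $L\ge j$ be the index of the last observation received. The event that $L=k$ and the policy terminates at $z_{\max}$ belongs to $\mathcal F_k$, and $\mathbb E[K_1^\star\mid\mathcal F_k]=\mu_k$. Hence $\mathbb EJ$ is unchanged if the reward at $z_{\max}$ is taken to be $\mu_L$. As in \cite{WVB26}, we use this convention, so that
\begin{equation}
    R\in\{\mu_L,K_2\}.
    \label{eq:reward}
\end{equation}

The \emph{tail problem} is the deterministic, time-invariant problem with no further observations and with rewards $\mu$ and $K_2$. Its value is $V_{\rm tail}(z,\mu)$. By definition, for every $k$,
\begin{equation}
    V^{(k)}(z,\mu_k,P_k,t_k^+)=V_{\rm tail}(z,\mu_k).
    \label{eq:tail}
\end{equation}

\section{Truncating the horizon path by path}
\label{s:horizon}

The cutoff requires that the currently preferred reward is never too expensive to reach.

\begin{assumption}[Bounded reward-attainment cost]
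\label{assump:cost}
There is a constant $\bar C<\infty$ such that, in the tail problem with any $z\in\mathcal Z$ and any $\mu$, the reward $\max(\mu,K_2)$ can be collected at a cost of at most $\bar C$.
\end{assumption}

We use this only through the following consequence, and only at the starting state:\footnote{In \cite{WVB26} the assumption is phrased for ``nonterminal'' states. The theorem is unaffected if this is read as ``interior''. If a finite-cost trajectory from an endpoint enters the interior, then a short piece of it, starting when it leaves that endpoint, does so at arbitrarily small cost, and \eqref{eq:commit} holds at that endpoint too. If none does, both sides of \eqref{eq:claim} equal the expected reward at that endpoint.}
\begin{equation}
    \max(\mu,K_2)-\bar C\le V_{\rm tail}(z,\mu).
    \label{eq:commit}
\end{equation}

\begin{theorem}[Finite observation horizon \cite{WVB26}]
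\label{thm:main}
In the model of \S\ref{s:problem}, let Assumption~\ref{assump:cost} hold with $\delta:=d\tau-\bar C>0$, and set
\begin{equation}
    N=\left\lceil\frac12\left(-1+\sqrt{1+\frac{2\sigma^2}{\pi\delta^2}}\right)\right\rceil .
    \label{eq:N}
\end{equation}
If $N\le j\le n$, then for all $z\in\mathcal Z$ and $\mu_j\in\mathbb R$, with $P_j=\sigma^2/j$,
\begin{equation}
    V^{(n)}(z,\mu_j,P_j,t_j^+)=V_{\rm tail}(z,\mu_j).
    \label{eq:claim}
\end{equation}
In particular, when $N\le n$,
\begin{equation}
    V^{(n)}(z,\mu_N,P_N,t_N^+)=V^{(N)}(z,\mu_N,P_N,t_N^+).
    \label{eq:truncation}
\end{equation}
\end{theorem}

\begin{proof}
Fix any policy and write $[x]_+=\max(x,0)$. We claim that along every trajectory
\begin{equation}
    J\le V_{\rm tail}(z,\mu_j)+\sum_{i=j}^{L-1}\big([X_i]_+-\delta\big).
    \label{eq:path}
\end{equation}
If $L=j$, the trajectory is one of the tail problem, so $J\le V_{\rm tail}(z,\mu_j)$. If $L>j$, then
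\begin{align*}
    R&\le\max(\mu_L,K_2)\le\max(\mu_j,K_2)+\sum_{i=j}^{L-1}[X_i]_+,\\
    C&\ge (L-j)\,d\tau\ge \bar C+(L-j)\,\delta .
\end{align*}
Subtracting and using \eqref{eq:commit} gives \eqref{eq:path}.

The $i$th term is present in \eqref{eq:path} exactly when $L>i$. This is decided before $o_{i+1}$ is seen, so it is an event in $\mathcal F_i$. By \eqref{eq:revision},
\begin{equation}
    \mathbb E\big[[X_i]_+\mid\mathcal F_i\big]
    =\frac{\sigma}{\sqrt{2\pi i(i+1)}}\le\delta,\qquad i\ge N,
    \label{eq:fee}
\end{equation}
since \eqref{eq:N} gives $N(N+1)\ge\sigma^2/(2\pi\delta^2)$. Each term thus contributes a nonpositive expectation, and $\mathbb EJ\le V_{\rm tail}(z,\mu_j)$.

Conversely, the controller can follow any tail trajectory by ignoring the observations. This proves \eqref{eq:claim}, and \eqref{eq:truncation} is the case $j=N$ by \eqref{eq:tail}.
\end{proof}

The constant in \eqref{eq:fee} is the one called $\Delta_i^{\max}$ in \cite{WVB26}, where it is obtained by maximizing $\mathbb E[\max(\mu_{i+1},K_2)\mid\mu_i]-\max(\mu_i,K_2)$ over $\mu_i$. Here it is just the mean positive part of a centered Gaussian, which is its standard deviation divided by $\sqrt{2\pi}$. The proof also never refers to the optimal value at a later time or another state. This is why neither the dynamic programming principle nor an induction is needed.

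\section{Extensions and an Example}
\label{s:extensions}

\subsection{Other Dynamics and Observation Models}

The general model of \cite[\S II]{WVB26} has dynamics $\dot z=f(z,u;\mu)$ that depend on the current posterior mean, and Gaussian observation noise with a state-dependent standard deviation $\sigma(z)$. With $s_i=\sigma(z(t_{i+1}))$, the belief is updated by
\begin{equation}
    X_i=\frac{P_i\,(o_{i+1}-\mu_i)}{P_i+s_i^2},
    \qquad
    P_{i+1}^{-1}=P_i^{-1}+s_i^{-2}.
    \label{eq:general_update}
\end{equation}
In the tail problem, and hence in Assumption~\ref{assump:cost}, $\mu$ is held fixed. Both features are excluded from the truncation theorem of \cite{WVB26}, but neither affects \eqref{eq:path}. We can also allow an infinite schedule, which has no final observation from which to start a backward induction. Let $V$ be the value function of this model.

\begin{theorem}[General truncation criterion]
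\label{thm:general}
Suppose that $\sigma(z)\ge\sigma_{\min}>0$, that the observation times form a finite or infinite sequence with $t_{i+1}-t_i\ge\tau$, and that Assumption~\ref{assump:cost} holds with $\delta=d\tau-\bar C>0$. If
\begin{equation}
    \frac{P_j^2}{P_j+\sigma_{\min}^2}\le 2\pi\delta^2,
    \label{eq:criterion}
\end{equation}
then $V(z,\mu_j,P_j,t_j^+)=V_{\rm tail}(z,\mu_j)$ for all $z$ and $\mu_j$.
\end{theorem}

\begin{proof}
Since $K_1^\star$ is integrable, policies with $\mathbb EC=\infty$ have expected return $-\infty$ and can be discarded. For the others, $\mathbb E(L-j)\le\mathbb EC/(d\tau)<\infty$. Thus $L$ is almost surely finite, and \eqref{eq:reward} and \eqref{eq:path} are obtained as before.

On $\{L>i\}$, the value $s_i$ is determined by $\mathcal F_i$. By \eqref{eq:general_update}, $X_i$ is then conditionally centered Gaussian with variance $P_i^2/(P_i+s_i^2)$. This expression increases with $P_i\le P_j$ and decreases with $s_i\ge\sigma_{\min}$, so it is at most $2\pi\delta^2$. Hence $\mathbb E[[X_i]_+\mid\mathcal F_i]\le\delta$ on $\{L>i\}$. The expected absolute values of the summands in \eqref{eq:path} total at most $2\delta\,\mathbb E(L-j)<\infty$. We may therefore take expectations term by term, obtaining $V\le V_{\rm tail}$.

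Conversely, by \eqref{eq:commit} and $\bar C<d\tau$, the supremum defining $V_{\rm tail}$ can be restricted to trajectories with return greater than $\max(\mu_j,K_2)-d\tau$. These cost less than $d\tau$, so they end before another observation arrives. They are therefore feasible in the full problem with the same return.
\end{proof}

\subsection{The Linear Integrator}

The example in \cite[\S III]{WVB26} has $\dot z=u$, $|u|\le1$, $\mathcal Z=[-0.1,0.1]$, $c=0.08$, $d=0.05$, and $\tau=1$. Moving at speed $\sqrt{d/c}<1$ costs $2\sqrt{cd}$ per unit distance, so one can take $\bar C=0.4\sqrt{cd}$, which gives $\delta\approx0.0247$. For $\sigma=0.5$, formula \eqref{eq:N} gives the cutoff $N=8$ found there. By Theorem~\ref{thm:general}, it remains valid when observations continue indefinitely.

If instead $\sigma(z)$ varies within $[0.4,0.6]$, then $P_j\le0.36/j$ along every trajectory. For $j\ge14$, the left side of \eqref{eq:criterion} is below $0.0036$, while the right side exceeds $0.0038$. Observations after the fourteenth can then be dropped, wherever the earlier ones were taken.

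\section{Conclusion}
\label{s:conclusions}

We proved the finite observation horizon theorem of \cite{WVB26}, with its original hypotheses and cutoff, from a single pathwise inequality. The return of any policy exceeds the tail value by at most the sum of the upward revisions of its estimate, less $d\tau-\bar C$ for each observation. Once that fee covers the expected upward revision, further observations cannot improve the value. The same inequality handles the more general models of Theorem~\ref{thm:general}. Both results rely on $d\tau>\bar C$, and we make no claim about problems in which reaching a reward can cost more than waiting for an observation.

\begin{thebibliography}{9}

\bibitem{Ray65}
S.~N. Ray, ``Bounds on the maximum sample size of a Bayes sequential procedure,'' \emph{Ann. Math. Statist.}, vol.~36, pp.~859--878, 1965.

\bibitem{Chick12}
S.~E. Chick and P.~Frazier, ``Sequential sampling with economics of selection procedures,'' \emph{Management Science}, vol.~58, pp.~550--569, 2012.

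\bibitem{Chick26}
S.~E. Chick, Z.~Li, and L.~J. Hong, ``Economics of selection in ranking \& selection: Neither fixed-precision nor fixed-budget,'' arXiv:2611.13451, 2026.

\bibitem{WVB26}
C.~Wang, A.~Vladimirsky, and A.~Bizyaeva, ``Optimality of delayed reward attainment under uncertainty,'' arXiv:2610.03506, 2026.

\bibitem{Wald44}
A.~Wald, ``On cumulative sums of random variables,'' \emph{Ann. Math. Statist.}, vol.~15, pp.~283--296, 1944.

\bibitem{Wolfowitz47}
J.~Wolfowitz, ``The efficiency of sequential estimates and Wald's equation for sequential processes,'' \emph{Ann. Math. Statist.}, vol.~18, pp.~215--230, 1947.

\bibitem{Chow61}
Y.~S. Chow and H.~Robbins, ``A martingale system theorem and applications,'' in \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, vol.~1, pp.~93--104, 1961.

\bibitem{Rogers02}
L.~C.~G. Rogers, ``Monte Carlo valuation of American options,'' \emph{Mathematical Finance}, vol.~12, pp.~271--286, 2002.

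\end{thebibliography}
\end{document}
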